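# EVER LOOK BACK? A SQUARE-ROOT LAW FOR ORDERED CHECKPOINT RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ordered recovery policy never reconsiders a diagnostic report. With a fixed menu of tests, this restriction can cost an unbounded factor. We ask what it costs when the tests can be designed freely. We assume unit-cost independent checks with fixed symmetric noise $\eta$, a statewise risk cap $\delta\le1/2$, no failure penalty, and no depth limit. If replay from the best safe checkpoint has mean cost at most $\mu$, the worst additive loss from ordering, over all instances and caps, is $(1+o(1))\sqrt{2\mu}/(1-2\eta)$ as $\mu\to\infty$. A backward scan that needs only $\mu$ from the prior attains it. We also determine the worst loss, with its leading constant, as a function of $\delta$ outside narrow transition windows. It has order $\ln^2\mu$ at a fixed cap, climbs a staircase as the cap tightens, and saturates when $\ln(1/\delta)\gg\sqrt\mu$. A second ordered pass reduces the loss to $O(\ln^2\mu)$ at every cap.

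## 1 INTRODUCTION

A long job fails, and its controller must choose a checkpoint from which to resume. It tests one, hears that the prefix is corrupt, and moves to an earlier one. Later evidence suggests that the first report was wrong. May it go back? The ordered policies of Anonymous (2027) may not: each report permanently discards one side of the search interval. This restriction underlies their exact compiler. That paper gives a two-state example in which ordering loses an unbounded factor, and a lower bound for unrestricted policies that it describes as loose.

The example combines two handicaps, the ordering and a menu whose only test is weak. Repeating a test at one boundary is just a stronger test, so that example's loss can be removed by changing the menu. We ask how much loss *no* diagnostic design can remove.

We answer this for the independent binary-symmetric checker. First, we compute the unrestricted optimum up to an additive logarithm. Second, we prove that ordering adds at most a square-root term, and find its sharp constant. The ordered/unrestricted ratio therefore tends to one as the optimum grows, uniformly over priors, replay profiles and risk caps. Third, we show how the loss depends on the cap. The lower bounds hold for every ordered policy, including randomized ones that remember all raw answers.

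## 2 CHECKPOINTS, SERVICES, AND THE PRICE OF ORDERING

We use the model of Anonymous (2027) with zero failure penalty. The first fault $J\in\{1,\dots,n\}$ has a known prior. Checkpoint $K\in\{0,\dots,n-1\}$ is safe when $K<J$, and its replay cost is $R_K$, where $R_0\ge\dots\ge R_{n-1}$. Subtracting a constant, we take $R_{n-1}=0$. Write $X=R_{J-1}$ for the oracle's replay cost and $Y=R_K$ for the policy's.

A query at boundary $a\in\{1,\dots,n-1\}$ costs one. It answers *bad* if $J\le a$ and *clean* otherwise, with the answer flipped independently with probability $\eta\in(0,1/2)$. A policy terminates almost surely in every state. If it makes $Q$ queries, its cost is $\mathbb E[Q+Y]$. It is *$\delta$-safe* if $\mathbb P_j(K\ge j)\le\delta$ for every state $j$, including states of prior mass zero. Let OPT be the infimum cost of $\delta$-safe policies.

**Ordered policies.** An ordered policy starts with the interval $[1,n]$. At $[i,j]$ it either restores checkpoint $i-1$ or runs a *service* at a boundary $i\le a<j$. A service is any sequential procedure that queries only $a$, possibly zero times, and then reports. A bad report leaves $[i,a]$, and a clean report leaves $[a+1,j]$. Randomization and memory are allowed, and depth is unlimited. This class contains every fixed-menu ordered class built from the checker.

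Let ORD be the infimum cost of $\delta$-safe ordered policies. The *price of ordering* is
$$G(\mu,\delta)=\sup\{\mathrm{ORD}-\mathrm{OPT}:\ \mathbb EX\le\mu\},$$
where the supremum ranges over $n$, the replay costs and the prior.

**Notation.** Throughout, $\mu\ge3$, $0<\delta\le1/2$, and
$$z=\frac{\eta}{1-\eta},\quad \theta=\ln\frac1z,\quad c=\frac1{1-2\eta},\quad d=\frac\theta c,\quad L=\ln\frac1\delta,\quad \Lambda=\frac Ld,\quad N=\ln\mu .$$
Limits are taken as $\mu\to\infty$ with $\eta$ fixed, and $\delta$ may depend on $\mu$. Implied constants depend only on $\eta$ and on any parameter declared fixed.

**Score walks.** The $(-l,+u)$ test adds $1$ for a bad answer and subtracts $1$ for a clean one. It reports clean at $-l$ and bad at $+u$. Let $\alpha$ and $\beta$ be its false-clean and false-bad probabilities, and $t^g$ and $t^b$ its mean durations on good and bad prefixes. The classical formulas (Wald, 1945; Anonymous, 2027, Equation 5) give
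$$\alpha\le z^l,\qquad \beta\le z^u,\qquad t^g\le cl(1-\beta),\qquad t^b\le cu(1-\alpha).\tag{1}$$
In every state, we can therefore bound expected queries by charging $cl$ for each clean report and $cu$ for each bad report.

## 3 PAY FOR CERTAINTY ONCE

Certifying one checkpoint takes about $\Lambda$ queries. A policy can instead restart, or spend its risk allowance by keeping everything unchecked. These options give the benchmark
$$B=\mathbb E\min\{R_0,X+\Lambda\}-\delta\,\mathbb EX .$$

**Proposition 1 (The unrestricted optimum).** *Every instance with $\mathbb EX\le\mu$ satisfies*
$$B-O(1)\le\mathrm{OPT}\le B+O(\ln\mu).$$
*Cost $B+O(\ln^2\mu)$ is attained by two ordered passes, where the second starts from the full interval and uses the first one's result.*

An unrestricted policy locates the fault cheaply and certifies only its final choice. An ordered policy cannot retract a false-clean report, so it must certify every clean report that it makes. The next two sections price this difference.

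## 4 SCAN BACKWARD IN SQUARE-ROOT STEPS

Move backward through the checkpoints in steps of $s$ replay units. At each step run a $(-l,+1)$ test, and accept the first clean report. Each corrupt prefix takes at most $c$ queries on average to reject. The spacing and the false-bad reports together add at most $cs/2$ expected replay. The sum $c\mu/s+cs/2$ is smallest at $s=\sqrt{2\mu}$, whatever the noise.

**Theorem 2 (Square-root law).** *For every $\delta\le1/2$,*
$$G(\mu,\delta)\le\frac{\sqrt{2\mu}}{1-2\eta}+O(\ln\mu).$$
*If $L/\sqrt\mu\to\infty$, then $G(\mu,\delta)\sim\sqrt{2\mu}/(1-2\eta)$.*

**Corollary 3 (Ordering is free to first order).** *For every instance and every $\delta\le1/2$,*
$$\mathrm{ORD}\le\mathrm{OPT}+\frac{\sqrt{2\,\mathrm{OPT}}}{1-2\eta}+O(\ln(2+\mathrm{OPT})).$$
*The coefficient of $\sqrt{\mathrm{OPT}}$ cannot be reduced.*

The lower bound is the harder direction. An ordered policy could vary its steps, carry evidence between boundaries, or refine its choice after a clean report. Appendix B shows that a refinement wastes a full certification. It then uses an explicit potential to show that, on a geometric prior, no way of moving backward improves the scan's leading constant.

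## 5 WHAT A LOOSER RISK CAP BUYS

When certification costs much less than $\sqrt\mu$, it pays to certify a coarse bracket and then scan inside it.

**Theorem 4 (Staircase).** *Fix an integer $k\ge2$. If $\mu^{1/(k+1)}\ln\mu=o(L)$ and $L=o(\mu^{1/k})$, then*
$$G(\mu,\delta)\sim(k-1)L/d .$$

The worst instances here need $k$ certifications from an ordered policy and one from an unrestricted policy.

For still looser caps, the cost of bad reports matters too. Put $M=\max\{L,N\}$. For $0<\xi\le M$, define $\kappa(\xi)>0$ by
$$e^{-M/\kappa(\xi)}+e^{-\xi/\kappa(\xi)}=1,\qquad\text{and let}\qquad \Psi=\int_0^N\kappa(\xi)\,d\xi .$$

**Theorem 5 (Moderate caps).** *If $\delta\le1/2$ and $L\le\mu^{o(1)}$, then $G(\mu,\delta)\sim(1-\delta)\Psi/d$. In particular, for fixed $\delta$,*
$$G(\mu,\delta)\sim\frac{(1-\delta)\,C}{d}\,\ln^2\mu,\qquad C=\int_0^1\kappa_1(t)\,dt,$$
*where $\kappa_1(t)>0$ solves $e^{-1/\kappa_1}+e^{-t/\kappa_1}=1$.*

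On an interval of replay width $e^\xi$, a clean report needs about $M$ nats of evidence. A bad report needs about $\xi$, because a mistaken one wastes replay on the scale of the interval. Then $\kappa(\xi)$ is the least evidence needed per nat of progress.

The three theorems omit the windows $L\asymp\sqrt\mu$ and $\mu^{1/k}\lesssim L\lesssim\mu^{1/k}\ln\mu$ for $k\ge3$. We do not claim a leading constant there.

## 6 RELATED WORK AND DESIGN GUIDANCE

**Noisy search.** Unrestricted noisy binary search is well understood (Burnashev & Zigangirov, 1974; Feige et al., 1994; Dereniowski et al., 2025). Gu & Xu (2023) give its sharp query cost for exact identification, which involves two certifications; one-sided safety needs one. Their bound also has a factor $1-\delta$, as in Ben-Or & Hassidim (2008). Repeating each comparison without backtracking is the standard baseline, with an extra iterated logarithm at fixed confidence (Nowak, 2011). These results do not include replay cost or bound all ordered policies. Searching first and confirming afterwards follows Yamamoto & Itoh (1979).

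**Inspection and detection.** Square-root spacing is classical for checkpoints and inspections (Young, 1974; Keller, 1974). Chun (2019) studies locating the first defective item with fallible inspections. A sequence of $(-l,+1)$ tests is essentially Page's (1954) CUSUM rule, and the statistic in Appendix B is of Shiryaev's (1963) type. Nested scans are the egg-dropping tradeoff (Bentley & Brown, 1982). The function $1/\kappa$ is Shannon's (1948) capacity for letters of unequal cost, which also governs lopsided search trees (Kapoor & Reingold, 1989). Our contribution is the sharp comparison of ordered and unrestricted recovery, in particular the three lower bounds.

**Design guidance.** With a suitable menu, the restriction used by Anonymous (2027) is a lower-order concern for expensive workflows. Their asymmetric $(-l,+1)$ test suffices for the best worst-case guarantee. Under a very strict cap, a second pass removes a loss that no better test can. These conclusions are asymptotic, and they do not cover persistent checker errors, boundary-dependent prices or failure penalties.

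## 7 CONCLUSION

With an independent symmetric checker and freely designed tests, never reconsidering a report costs at most about $\sqrt{2\mu}/(1-2\eta)$, and sufficiently strict caps force that loss. At a fixed cap, the worst loss has order $\ln^2\mu$.

## A THE BENCHMARK AND THE UPPER BOUNDS

### A.1 LEVELS AND STANDARD FACTS

For $y\ge0$, let $K(y)$ be the earliest checkpoint with replay cost at most $y$. It is safe exactly when $X\le y$. A query at *level* $y$ is a query at boundary $K(y)$. Its truth is *good* if $X\le y$ and *bad* otherwise. Levels $y\ge R_0$ are known to be good, and answers there can be simulated.

Thus a clean report at $y$ keeps the states with $X\le y$, and a bad report keeps the others. Stopping pays the largest $X$ left. In the bisection and refinement procedures below, a level with all remaining states on one side is answered accordingly, without a service. This keeps those procedures ordered.

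We use two known facts.

* **Change of measure** (Kaufmann et al., 2016, Lemma 1). For two states with laws $\mathbb P,\mathbb P'$ and an event $E$ determined by the stopped transcript,
$$d\,\mathbb EQ\ge\mathrm{kl}(\mathbb P(E),\mathbb P'(E))\ge\mathbb P(E)\ln\frac1{\mathbb P'(E)}-\ln2.\tag{2}$$
* **Noisy binary search** (Feige et al., 1994; Dereniowski et al., 2025). For $\epsilon<1/2$, an unrestricted algorithm finds any target among $m$ ordered positions with probability at least $1-\epsilon$, using $O(\ln(m/\epsilon))$ queries.

**Reduction to $\delta\le1/\mu$.** Suppose $\delta>1/\mu$, and some policy for cap $1/\mu$ exceeds that cap's benchmark by at most $\Delta\ge0$. With probability $\delta-1/\mu$, choose checkpoint $n-1$ unchecked, which is a zero-query clean report. Otherwise run that policy. The mixture is $\delta$-safe and costs at most $(1-\delta+1/\mu)(\mathbb EX+N/d+\Delta)$. Since $B\ge(1-\delta)\mathbb EX$, this is at most
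$$B+(1-\delta+1/\mu)\Delta+O(N).\tag{3}$$
For $\delta\le1/\mu$, the bound $B+\Delta$ implies (3) directly. All constructions below therefore assume $\delta\le1/\mu$. Then $\delta\,\mathbb EX\le1$ and $M=L$.

### A.2 THE SCAN

Fix unbounded levels $0\le r_1<r_2<\cdots$ and an integer $u\ge1$. At step $i$, restart if $r_i+\Lambda\ge R_0$. Otherwise run the $(-l_i,+u)$ test at level $r_i$, where
$$l_i=\big\lceil\theta^{-1}\ln(2i(i+1)/\delta)\big\rceil .$$
Accept $K(r_i)$ on a clean report, and continue on a bad one. Consecutive steps at the same checkpoint form one service, so the scan is ordered.

Let $\iota$ be its last step, let $I=\min\{i:r_i\ge X\}$, and let $A$ be the event that it accepts at a step $\iota\ge I$.

**Lemma 6.** *In every state the scan has risk at most $\delta/2$, and $\mathbb P(\iota\ge I+t)\le z^{ut}$. Moreover,*
$$\mathbb EQ\le\Lambda\,\mathbb P(A)+cu(I-1)+O(\ln(I+1)),\tag{4}$$
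$$\mathbb E[Q+Y]\le\min\{R_0,X+\Lambda\}+\mathbb E[r_{\max(\iota,I)}-X]+cu(I-1)+O(\ln(I+1)).\tag{5}$$

*Proof.* The false-clean probabilities sum to at most $\delta/2$. Reaching step $I+t$ requires $t$ false-bad reports.

By (1), the steps before $I$ cost at most $cu$ each, and the later steps cost at most $\mathbb E[cl_\iota;A]$ in total. Now $cl_i\le\Lambda+O(\ln(i+1))$, and $\iota-I$ has a geometric tail. This proves (4).

Whether the scan accepts or restarts, $Y+\Lambda\mathbf 1_A\le\min\{R_0,r_{\max(\iota,I)}+\Lambda\}$. Adding (4) gives (5). □

### A.3 PROOF OF PROPOSITION 1

For the lower bound, allow any $\delta\le1/2$. In a state $j\ge2$, put $q=\mathbb P_j(K\ge1)$. The event $K\ge1$ is unsafe in state $1$, so (2) gives $\mathbb E_jQ\ge q\Lambda-O(1)$. Also $\mathbb E_jY\ge(1-q)R_0+(q-\delta)X$. The sum is at least $\min\{R_0,X+\Lambda\}-\delta X-O(1)$. In state $1$, the same bound follows from $\mathbb E_1Y\ge(1-\delta)R_0$. Averaging over states proves the lower bound.

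For the upper bound, use noisy binary search to estimate $\min\{\lceil X\rceil,\lceil\mu^2\rceil\}$. It takes $O(N)$ queries to obtain an estimate $\hat x\in[0,\lceil\mu^2\rceil]$ that is wrong with probability $O(\mu^{-3})$ in every state. Then scan with $u=1$ and $r_i=\hat x+(i-1)^2$.

Here $I-1=\lceil\sqrt{(X-\hat x)_+}\rceil$. The terms after the first in (5) therefore total
$$O\Big(1+(\hat x-X)_++\sqrt{(X-\hat x)_+}\Big).$$
For a correct estimate, $(\hat x-X)_+\le1$ and $\sqrt{(X-\hat x)_+}\le X/\mu$. Incorrect estimates contribute $O(\mu^{-3}(\mu^2+\sqrt\mu))$ in expectation. The total cost is $B+O(N)$.

For two ordered passes, obtain $\hat x$ by bisection with $l=u=\lceil4N/\theta\rceil$. This takes $O(N^2)$ expected queries and errs with probability $O(N\mu^{-4})$. □

### A.4 UPPER BOUNDS IN THEOREM 2 AND COROLLARY 3

Take $u=1$, $s=\sqrt{2\mu}$, and $r_i=(i-1+U)s$, with $U$ uniform on $[0,1)$. Given $X$, we have $\mathbb E[I-1]=X/s$ and $\mathbb E[r_I-X]=s/2$. Hence
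$$\mathbb E[r_{\max(\iota,I)}-X]\le s\Big(\frac12+\frac z{1-z}\Big)=\frac{cs}2 .$$
By (5) and Jensen's inequality, the cost is at most
$$B+c\mu/s+cs/2+O(N)=B+c\sqrt{2\mu}+O(N).$$
Equation (3) and Proposition 1 give the upper bound in Theorem 2.

For the corollary, take $\mu=\max\{3,\mathbb EX\}$. Safety gives $\mathrm{OPT}\ge(1-\delta)\mathbb EX$. Thus $(1-\delta+1/\mu)\sqrt\mu\le\sqrt{\mathrm{OPT}}+O(1)$ and $N=O(\ln(2+\mathrm{OPT}))$. Now apply (3). Sharpness follows from the lower bound in Theorem 2 with $L=\mu^{3/4}$, where $\mathrm{OPT}\le(1+o(1))\mu$. □

### A.5 REFINING A BRACKET

Let $s$ be an integer with $\Lambda\le s\le\mu+1$. Scan with $r_i=is$ and $u=\lceil N/\theta\rceil$, but postpone the restoration.

If the scan accepts at a checkpoint that it also tested at the preceding step, restore that checkpoint. Otherwise, the remaining states have $r_{\iota-1}<X\le r_\iota+\Lambda$, with $r_0=-1$. Their values $\lceil X\rceil$ lie in a window of at most $3s$ integer levels. Continue with an ordered *refinement* of this window.

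**Lemma 7.** *Suppose the refinement has total false-clean probability at most $\delta/2$ and uses at most $\Delta_1$ expected queries in every state. Suppose also that $\mathbb E(Y-X)_+\le\Delta_2$ for each state remaining when it starts. Then the combined policy is $\delta$-safe and costs at most*
$$B+\Delta_1+\Delta_2+O(N+N\mu/s).$$

*Proof.* An unsafe outcome requires a false-clean report, which proves safety.

The event $A$ implies $X+\Lambda<R_0$. So (4) bounds the scan's expected queries by $\mathbb E[\min\{R_0,X+\Lambda\}-X]+O(N+N\mu/s)$.

If $\iota>I$, then $Y-X\le(\iota-I+2)s$. This case contributes $O(sz^u)=O(1)$ in expectation. If the scan accepts with $\iota<I$, then $Y<X$. In every other case the true state remains when the refinement starts. □

**Upper bound in Theorem 4.** Put $F=\lceil\mu^{1/(k+1)}\rceil$ and $s=F^k$. Refine in $k-1$ rounds. Round $i$ cuts the current window into at most $3F$ blocks of at most $F^{k-i}$ levels. It tests their upper ends in increasing order until one is reported clean or only the last block remains. Use $l=\lceil(L+\ln(6kF))/\theta\rceil$ and $u=\lceil N/\theta\rceil$.

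There are at most $3kF$ tests, so the risk condition holds. At most $k-1$ of them report clean. Hence
$$\Delta_1\le(k-1)\Lambda+O(FN),\qquad \Delta_2\le F+3kF\cdot\mu^{-1}\cdot3s=O(F).$$
Lemma 7 and Proposition 1 give $G\le(k-1)\Lambda+O(FN)$, and $FN=o(\Lambda)$ by assumption. □

### A.6 UPPER BOUND IN THEOREM 5

**Properties of $\kappa$.** Let $H$ be binary entropy in nats, and put $p_\xi=e^{-M/\kappa(\xi)}\le1/2$. Gibbs' inequality gives
$$pM+(1-p)\xi\ge\kappa(\xi)H(p)\qquad(0\le p\le1),\tag{6}$$
with equality at $p_\xi$. So $\kappa$ is a minimum of increasing affine functions, and is increasing and concave.

Since $M/\kappa\ge\ln2$ and $\xi/\kappa=-\ln(1-p_\xi)\le2p_\xi\ln2$, we have $p_\xi\ge\xi/(2M)$. Consequently,
$$\frac M{\ln(2M/N)}\le\kappa(N)\le\frac M{\ln2},\qquad \frac{N\kappa(N)}2\le\Psi\le N\kappa(N).$$
Under the theorem's assumption $\ln M=o(N)$. Therefore
$$M=o(\Psi),\qquad \Psi=\mu^{o(1)},\qquad \kappa(N)\ln M=o(\Psi).\tag{7}$$

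**The refinement.** Take $s=\lceil\mu\rceil$. At a window of $w$ levels, stop if $w\le M$. Otherwise put $\xi=\min\{\ln w,N\}$, and split off the lowest $\lceil p_\xi w\rceil$ levels with the test
$$l=\lceil(M+\ln(8M^2))/\theta\rceil,\qquad u=\lceil\xi/\theta\rceil .$$
For large $\mu$, each step multiplies $w$ by at most $1-1/(2M)$. The depth is thus at most $4M^2$, which gives the risk condition.

A first false-bad report at width $w$ loses at most $w$ and has probability $O(1/w)$. The error-free path has $O(N)$ clean reports, which are the only places where it can occur. Thus $\Delta_2\le M+O(N)=o(\Psi)$.

Consider a step from width $w$ to width $w'$. Uniformly over steps, $\xi\ge\ln M\to\infty$ and $p_\xi w\ge\xi/2\to\infty$.

* A clean report is charged $(1+o(1))M/d$, and has $\ln(w/w')\ge(1-o(1))M/\kappa(\xi)$.
* A bad report is charged $(1+o(1))\xi/d$, and has $\ln(w/w')\ge\xi/\kappa(\xi)$.

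Either charge is at most $(1+o(1))\kappa(\xi)\ln(w/w')/d$. Along any path, the terms $\kappa(\xi)\ln(w/w')$ form an upper Riemann sum of a monotone function bounded by $\kappa(N)$. The range lies in $[0,N+O(1)]$, and the mesh is at most $\ln(2M)$. Their sum is at most $\Psi+O(\kappa(N)\ln M)$.

By (7), $\Delta_1\le(1+o(1))\Psi/d$. Lemma 7, (3) and Proposition 1 complete the upper bound. □

## B LOWER BOUNDS UNDER STRICT CAPS

### B.1 THE INSTANCE AND WASTED EVIDENCE

Assume $L\ge\mu^\gamma$ for a fixed $\gamma>0$, as holds in both lower bounds proved here. Put $h=1/(\mu+1)$ and $m=\lceil\mu N\rceil$. The replay costs are $0,1,\dots,m-1$ and $R_0=1/\delta$.

Let $X$ be geometric and truncated at $m-1$, so that $\mathbb P(X>y)=(1-h)^{y+1}$ for integers $0\le y<m-1$. The state $X=R_0$ has mass zero. Then $\mathbb EX\le\mu$. For large $\mu$, the masses $\pi_x$ with $x<m$ satisfy $\mu^{-3}\le\pi_x=O(1/\mu)$. Proposition 1 gives $\mathrm{OPT}\le\mathbb EX+\Lambda+O(N)$.

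Fix a $\delta$-safe ordered policy. By the upper bounds, we may assume that its cost is $O(\mu+\Lambda)$. It then restarts with probability $O(\delta(\mu+\Lambda))$.

For a set $E$ of levels, let $S_t(E)$ be $\theta$ times the number of clean answers minus bad answers at those levels, among the first $t$ queries. Write $S_\infty$ for the final value. Let $Z\ge0$ be the least number satisfying these conditions:

1. $S_t([v,v'])\ge-Z$ for all $t$ and all $X\le v\le v'<m$.
2. Whenever a service at a level $y\ge X$ reports clean, $S([X,y])\ge L-Z$ at that moment.
3. If $X\le Y<m$, then $S_\infty([X,Y])\ge L-Z$.

Condition on $X=x$. In condition 1, $e^{-S_t([v,v'])}$ is a martingale of mean one. Each interval therefore violates the bound with $Z=a$ with probability at most $e^{-a}$.

For conditions 2 and 3, $e^{S_t([x,y])}$ is the likelihood ratio of $x$ to the next state above $y$. In that state, a clean report at $y$ or the output $Y=y$ is unsafe. So each such event occurs under $x$ with $S([x,y])<L-a$ with probability at most $e^{L-a}\delta=e^{-a}$.

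A union bound gives $\mathbb P(Z>a)\le3m^2e^{-a}$, and hence $\mathbb EZ=O(N)$.

Call a run *regular* if $X\le Y<m$ and $Z<L$. Irregular runs have probability $O(\delta(m^2+\Lambda))=o(1/(\mu+\Lambda))$. On a regular run, call a level $y>Y$ *wasted* if $S_\infty(\{y\})\ge L-Z-4N$. Let $T$ count the wasted levels, with $T=0$ on irregular runs. Let $Q^-$ count the queries at levels below $X$.

**Lemma 8 (Evidence accounting).** *For each fixed integer $k\ge1$,*
$$\mathrm{cost}-\mathrm{OPT}\ge\mathbb E\big[Q^-+(Y-X)_++\Lambda\min\{T,k\}\big]-O(N).\tag{8}$$

*Proof.* On a regular run, partition $[X,m-1]$ into $[X,Y]$, $\min\{T,k\}$ wasted levels, and at most $k+1$ further intervals. Conditions 1 and 3 give
$$S_\infty([X,m-1])\ge(1+\min\{T,k\})L-(2k+2)Z-4kN .$$
On other runs the left side is at least $-Z$. By Wald's identity its mean is $d\,\mathbb E[Q-Q^-]$. Hence
$$\mathbb E[Q-Q^-]\ge\Lambda(1+\mathbb E\min\{T,k\})-O(N).$$
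Finally, safety gives $\mathbb EY\ge\mathbb EX+\mathbb E(Y-X)_+-\delta\mu$. Combine these with the bound on OPT. □

### B.2 LOWER BOUND IN THEOREM 4

We may assume $\mathrm{cost}-\mathrm{OPT}\le k\Lambda$. Choose an integer $D$ with $\Lambda=o(D)$ and $D=o(\mu^{1/k})$. By (8) and Markov's inequality, with probability $1-o(1)$ the run is regular, $Q^-\le D$, and $Y-X\le D$. Consider such a run.

Let $v_1$ be the first queried level that is at least $X$. Let $v_{i+1}$ be the first queried level in $[X,v_i)$. By condition 3, some level in $[X,Y]$ is queried. There is therefore a first index $i^*$ with $v_{i^*}\le Y$.

For $i<i^*$, the service at $v_i>Y$ must report clean, since a bad report would force $Y>v_i$. At that moment no other level in $[X,v_i]$ has been queried. Condition 2 shows that $v_i$ is wasted. Thus $T\ge i^*-1$.

Now fix the policy's random seed and the time-indexed sequence of noise bits. These are independent of $X$. Given them, the run is determined by the truths of its successive queries.

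Before the first query at $v_{i^*}$, the good queries are exactly those in the services at $v_1,\dots,v_{i^*-1}$. So $v_{i^*}$ is determined by $i^*$ integers in $[0,D]$: the numbers of bad-truth queries in the stretches preceding $v_1,\dots,v_{i^*}$.

For $i^*\le k-1$, this leaves $O(D^{k-1})$ possible values of $v_{i^*}$. Since $v_{i^*}-D\le X\le v_{i^*}$, these runs have total probability $O(D^k/\mu)=o(1)$. Therefore $T\ge k-1$ with probability $1-o(1)$, and (8) gives $\mathrm{cost}-\mathrm{OPT}\ge(k-1-o(1))\Lambda$. □

### B.3 A POTENTIAL FOR MOVING BACKWARD

**Lemma 9.** *Let $f,\sigma>0$ and $g=c\sqrt{2f\sigma}$. There is an increasing concave function $V:[0,\infty)\to[0,\infty)$ with $V(W)=O(\sigma\ln(2+W/g))$ such that, for all $W\ge0$,*
$$\sigma+(1-\eta)V(zW)+\eta V(W/z)\ge V(W),\tag{9}$$
$$W+V(W+f)\ge V(W)+g-f/2.\tag{10}$$
*Also $0\le V(W)-V(zW)\le c\sigma$.*

*Proof.* Put $\tau=g/(1+z)$, and define
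$$V(W)=\frac{gW-W^2/2}{f}\quad(W\le\tau),\qquad V(W)=V(zW)+c\sigma\quad(W>\tau).$$
Since $(1+z)/(1-z)=c$, we have $(1-z^2)\tau^2/(2f)=c\sigma$. Direct calculation gives
$$\varphi(W):=V(W)-V(zW)=c\sigma\big[1-(1-W/\tau)_+^2\big].$$
As $\varphi$ is continuously differentiable, so is $V$, and $V'(W)=zV'(zW)$ for $W\ge\tau$. The derivative is positive and decreasing on $[0,\tau]$, and hence everywhere. The growth bound follows from $V(\tau)=O(\sigma)$ and the recursion.

The function $\varphi$ is nondecreasing. Thus
$$V(W)-(1-\eta)V(zW)-\eta V(W/z)=(1-\eta)\varphi(W)-\eta\varphi(W/z)\le(1-2\eta)\varphi(W)\le\sigma,$$
which is (9).

For (10), it suffices to prove $V'(W)\ge(g-W)/f$ and integrate over $[W,W+f]$. Equality holds for $W\le\tau$. For $W>\tau$, the recursion gives $WV'(W)=v(g-v)/f$ for some $v\in[z\tau,\tau]$. Since $g=(1+z)\tau$,
$$v(g-v)\ge z\tau^2\ge W(g-W).$$
This proves the required slope bound. □

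### B.4 LOWER BOUND IN THEOREM 2

Choose an integer $b\le\Lambda$ with $\sqrt\mu=o(b)$ and $b=o(\mu)$. Let $\mathbb P_\infty$ be the law in the state $X=R_0$, where every truth is bad. The likelihood ratio
$$\rho_t=\sum_{x<m}\pi_xe^{S_t([x,m-1])}$$
is a $\mathbb P_\infty$-martingale of mean one.

Call the run *quiet* as long as it has made no clean report and $\rho_t$ has stayed below $\mu$. While it is quiet, its query levels are nondecreasing. It *passes* level $y$ when, still quiet, it first begins a service above $y$ or restarts.

Under $\mathbb P_\infty$, the run stays quiet to the end with probability at least $1-\delta-1/\mu$. It then restarts, and so passes every level.

**Passing has a price.** Suppose a regular run passes a level $y\ge Y$ by beginning a service at $y'>y$. That service must report clean. When it begins, all earlier queries lie below $y'$, and quietness gives
$$S([X,y'-1])\le\ln(\mu/\pi_X)\le4N .$$
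By condition 2, $y'$ is wasted.

On a regular run, the number of passed levels in $[X,X+b)$ is therefore at most $Y-X+\Lambda\min\{T,1\}$. Irregular runs contribute $o(1)$ to its expectation. Lemma 8 yields
$$\mathrm{cost}-\mathrm{OPT}\ge\mathbb E\big[Q^-+\#\{\text{passed levels in }[X,X+b)\}\big]-O(N).\tag{11}$$

**One block.** Cut $[0,m-2]$ into consecutive blocks of $b$ levels, and discard any remainder. For a block starting at $y_0$, put
$$\sigma=(1-h)^{y_0+b},\qquad f=h\sigma,\qquad g=c\sigma\sqrt{2h}.$$
Every level $y$ in the block has $\mathbb P(X>y)\ge\sigma$ and $\pi_y\ge f$.

Assign to the block the bad-truth queries made in it while the run is quiet. If $X$ lies in the block, also assign its passed levels $y\ge X$. Different blocks receive disjoint parts of the expectation in (11).

Given $X>y$, quiet queries at $y$ have the same law as under $\mathbb P_\infty$. For $x\le y$,
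$$\mathbb P_x(\text{pass }y)=\mathbb E_\infty\big[e^{S([x,y])};\ \text{pass }y\big],$$
with $S$ evaluated at the moment of passing. At the current level $y$, define $W=f\sum_{x=y_0}^ye^{S([x,y])}$. The block's share of (11) is then at least
$$\mathbb E_\infty\Big[\sigma\cdot\#\{\text{quiet queries in the block}\}+\sum_{y\text{ passed in the block}}(W\text{ when }y\text{ is passed})\Big].\tag{12}$$

Under $\mathbb P_\infty$, the statistic $W$ evolves as follows.

* It starts at $f$ when the block is entered.
* A query costs $\sigma$. It multiplies $W$ by $z$ with probability $1-\eta$, and by $1/z$ otherwise.
* Passing a level costs $W$ and then adds $f$ to it. A jump passes its levels one at a time.

Stop when the block is passed or the run ceases to be quiet. Call the final value $W_{\rm end}$, which is zero if the block is never entered. Queries preserve the mean of $W$, so $\mathbb E_\infty W_{\rm end}\le(b+1)f$.

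Sum (9) and (10) along the run. Optional stopping applies because the expected number of queries in (12) is finite, and each changes $V$ by at most $c\sigma$. With Jensen's inequality, we find that (12) is at least
$$(g-f/2)\,b\,(1-\delta-1/\mu)-V((b+1)f).$$
The last term is $O(\sigma\ln(2+b\sqrt h))$. Since $b\sqrt h\to\infty$ and $f/g\to0$, the bound is $(1-o(1))\,b\,c\sigma\sqrt{2h}$, uniformly over blocks.

**All blocks.** As $b=o(\mu)$ and $m/\mu\to\infty$, the sum of $b\sigma$ over blocks is $(1-o(1))\mu$. Equation (11) gives
$$\mathrm{cost}-\mathrm{OPT}\ge(1-o(1))\,c\sqrt{2\mu}.\qquad\square$$

## C LOWER BOUND IN THEOREM 5

Put $m=\lfloor\mu/2\rfloor$. The replay costs are $0$ and $m,\dots,2m-1$, and $X$ is uniform on the latter $m$ values. Proposition 1 gives $\mathrm{OPT}\le(1-\delta)\mathbb EX+\Lambda+O(N)$.

Define the nonnegative loss
$$\ell=Q+(Y-X)_++(Y+1/\delta)\mathbf 1\{Y<X\}.$$
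Statewise safety gives $\mathbb E[X;Y<X]\le\delta\,\mathbb EX$ and $\mathbb P(Y<X)\le\delta$. Every safe policy therefore costs at least $(1-\delta)\mathbb EX-1+\mathbb E\ell$. By (7), it suffices to prove $\mathbb E\ell\ge(1-\delta-o(1))\Psi/d$ for safe ordered policies.

Fix $0<\epsilon<1/10$. Set $\Phi(w)=0$ for $w<\mu^\epsilon$, and otherwise
$$\Phi(w)=\frac{1-4\epsilon}d\int_{\epsilon N}^{\ln w}\kappa(\xi)\,d\xi .$$

### C.1 SEARCHING INSIDE AN INTERVAL

**Lemma 10.** *Let $\mu$ be large. Suppose the current interval consists of $w$ consecutive levels in $[m,2m)$, and $X$ is uniform on it. Every ordered continuation, safe or not, has expected remaining loss at least $\Phi(w)$.*

*Proof.* Induct on $w$. The claim is trivial for $w<\mu^\epsilon$. Put $\Pi=m+1/\delta$, so that $\ln\Pi\ge M-O(1)$. By (7), $\Phi(v)\le\min\{v/4,\Pi/2\}$ for all $1\le v\le m$.

Condition on the random seed. Delete any initial bad reports made without a query. Doing so leaves all later splits legal and the output unchanged. If the continuation now stops, its expected loss is $(w-1)/2\ge\Phi(w)$.

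Otherwise it runs a service that separates the lowest $pw$ levels from the other $qw$, where $q=1-p$. Let $\alpha,\beta,t^g,t^b$ be that service's error probabilities and mean durations.

After a correct report, $X$ is uniform on the child interval, even given the transcript. A false-bad report causes mean excess replay at least $pw/2$. A false-clean report causes loss at least $\Pi$. By induction, the expected loss is at least
$$pt^g+qt^b+p\big[(1-\beta)\Phi(pw)+\beta pw/2\big]+q\big[(1-\alpha)\Phi(qw)+\alpha\Pi\big].$$

Put $\zeta=(1-4\epsilon)\kappa(\ln w)/d\le\mu^{o(1)}$. Monotonicity of $\kappa$ gives $\Phi(w)-p\Phi(pw)-q\Phi(qw)\le\zeta H(p)$. It remains to show
$$pt^g+qt^b+p^2\beta w/4+q\alpha\Pi/2\ge\zeta H(p).\tag{13}$$

If the service makes no query, it reports clean and $\alpha=1$. Then (13) follows from $H(p)\le q\ln(em)$ and $\Pi\ge m$.

Otherwise $t^g,t^b\ge1$. If $\min\{p,q\}\le\mu^{-\epsilon^2}$, the right side of (13) is $o(1)$, so the inequality holds. Assume then that $p,q>\mu^{-\epsilon^2}$.

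If $\beta\ge\mu^{3\epsilon^2}/w$ or $\alpha\ge\mu^{2\epsilon^2}/\Pi$, the corresponding error term in (13) is at least $\mu^{\epsilon^2}/4\ge\zeta$.

In the remaining case, $\alpha,\beta=o(1)$. Also $\ln(1/\alpha)\ge(1-3\epsilon)M$ and $\ln(1/\beta)\ge(1-3\epsilon)\ln w$. Applying (2) to the service in both directions gives
$$d\,t^g\ge(1-4\epsilon)M,\qquad d\,t^b\ge(1-4\epsilon)\ln w .$$
Now (6) proves (13). □

### C.2 REACHING A WIDE INTERVAL

We may assume $\mathbb E\ell\le\Psi/d$. Put $D=\lceil\mu^{\epsilon/3}\rceil$. By (7) and Markov's inequality, with probability at least $1-\delta-o(1)$ the run is safe, $Q\le D$, and $Y-X\le D$.

Consider the interval just after the first bad report, or the final interval if there is no bad report. Until that point the tested levels decrease, so all good queries precede all bad-truth queries. Given the seed and noise bits, this interval is determined by the number of good queries. On the runs just described, it is one of at most $D+1$ candidates.

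On those runs, if $X$ is outside the interval, it lies at most $D$ below its lower end. If there is no bad report, $X$ lies at most $D$ below its upper end. These two cases, together with the case that $X$ is inside an interval of fewer than $\mu^{1-\epsilon}$ levels, cover at most
$$(D+1)(D+1+\mu^{1-\epsilon})=o(m)$$
values of $X$.

Hence, with probability at least $1-\delta-o(1)$, a first bad report leaves an interval that contains $X$ and has at least $\mu^{1-\epsilon}$ levels. This interval excludes level $0$. All its states assign the same truth to every earlier query. Given the history and that $X$ is inside, $X$ is therefore uniform on it.

Lemma 10 and $N\kappa(N)\le2\Psi$ now give
$$\mathbb E\ell\ge(1-\delta-o(1))\,\Phi(\mu^{1-\epsilon})\ge(1-\delta-o(1))(1-4\epsilon)^2\,\Psi/d .$$
Letting $\epsilon\downarrow0$ proves the lower bound. For fixed $\delta$ and large $\mu$, we have $M=N$ and $\kappa(\xi)=N\kappa_1(\xi/N)$. Thus $\Psi=CN^2$, which gives the theorem's last formula. □
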